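# Exact Least Squares over Factorized Joins, With and Without Caching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schleich, Olteanu, and Ciucanu compute the cofactor matrix of $n$ features over a factorized join of size $s$ with $O(sn^2)$ operations, which can be cubic in $s$. We ask how far this can be lowered for the following task: given data with a nonsingular cofactor matrix, return the exact least squares parameters and the diagonal of the inverse matrix, which yields their standard errors. Field operations and zero tests have unit cost.

For factorizations without caching, the optimal exponent of $s$ is unconditionally $\omega/2<1.19$, where $\omega$ is the matrix multiplication exponent. We also determine the optimal exponent for every polynomial bound on the number of features.

With caching, our bounds depend on a Strahler-type order $h$ of the d-tree. We obtain $O(s^{3/2})$ for $h=1$, $O(s^{5/3})$ for $h=2$, and a randomized subquadratic bound for every fixed $h$. Under the $k$-cycle hypothesis, and for algorithms with polynomial bit growth, the first two exponents are optimal and the exponent for unrestricted d-trees is 2.

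## 1. INTRODUCTION

A factorized join saves space in two ways. It keeps Cartesian products symbolic, and it *caches* subexpressions that occur in several places. The system **F** of Schleich, Olteanu, and Ciucanu [19] exploits both. It computes the cofactor matrix in one pass and then fits the model on that matrix.

The pass takes $O(sn^2)$ operations for size $s$ and $n$ features. For constant $n$, this is the cost of reading the factorization. But features are the reason to join more tables, and the experiments in [19] already reach a thousand of them. In general $n$ can be linear in $s$. Merely writing the cofactor matrix then takes $\Omega(s^2)$ operations. A Krylov method avoids the matrix but takes up to $n$ passes to become exact, which is again quadratic. We know of no earlier subquadratic bound in $s$, even without caching.

Our starting point is that the cofactor matrix inherits redundancy from the join. The features below a variable interact with the other features only through that variable's unions. A small factorization cannot have many unions everywhere, so most features can be eliminated locally. We obtain the following results for the exact parameters and their standard errors.

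- **Without caching, a factorized join costs the same as a flat table of its own size**, up to a factor $s^{o(1)}$. The upper and lower bounds are unconditional. With no limit on the number of features, the exponent is $\omega/2$. The recent bound $\omega\le 9/4$ [17] makes this at most $9/8$.
- **With caching, bounded order gives subquadratic cost.** For d-trees of order $h$ we achieve exponent $2-\frac1{h+1}$ whenever $h(\omega-2)\le1$. This covers $h\le2$, and $h\le4$ given [17]. Using randomization, we achieve an exponent below 2 for every fixed $h$.
- **Beating $2-\frac1{h+1}$ would speed up cycle detection.** For each $h$ we construct acyclic joins on which any such improvement, by an algorithm with polynomial bit growth, would refute the $k$-cycle hypothesis.

Both lower bounds use the standard errors. We do not prove them for the parameters alone.

## 2. A PRIMER ON FACTORIZATIONS

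We use the representation system of [16, 19]. A *d-tree* is a rooted tree of variables. A *factorization* over it is a directed acyclic graph with two kinds of nodes for each variable $A$:

- An *$A$-union* has a nonempty list of $A$-values as children.
- An *$A$-value* $v$ belongs to one union, stores a real number $x_v$, and points to one $B$-union for each child $B$ of $A$.

All nodes are reachable from a single union of the root variable. A tuple is obtained by choosing one value in each union reached and following all its pointers. Duplicates are kept.

The factorization is *cache-free* if no union has two parents. Its *size* is its number of nodes and edges. This is within a constant factor of the number of values, the measure in [19], if the factorization is cache-free or the d-tree has bounded degree.

**EXAMPLE 2.1.** The join $R(Z,A)\bowtie S(Z,B)$ has a cache-free factorization in which each $Z$-value has its own $A$-union and $B$-union. Every hierarchical join likewise has one of size linear in the number of database cells. For $R(A,Z)\bowtie S(Z,Z')\bowtie T(Z',B)$ and the d-tree $A\to Z\to Z'\to B$, linear size relies on caching. For instance, all occurrences of a $Z'$-value share one $B$-union. □

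**DEFINITION 2.2.** A leaf of a d-tree has *order* 0. A variable whose children have orders $h_1\ge h_2\ge\cdots$ has order $\max(h_1,h_2+1)$, where $h_2=0$ if there is only one child. The order of a d-tree is that of its root.

This is a variant of the Strahler number [10]. Paths, stars, and paths with attached leaves have order at most 1, whatever their size. A complete $q$-ary tree of depth $h$ has order $h$ for $q\ge2$.

## 3. LEAST SQUARES WITH MANY FEATURES

The input is a d-tree and a factorization of size at most $s$. One variable is the label and $n$ others are features. The remaining variables, such as join keys, are ignored by the model. Let $X$ be the feature matrix of the represented tuples and $y$ their labels. Put
$$C=X^\top X,\qquad b=X^\top y .$$
We assume that the *cofactor matrix* $C$ is nonsingular.

The problem **LS** is to output $\theta=C^{-1}b$ and the diagonal of $C^{-1}$. The diagonal gives the variances of the parameters up to the noise level. It also serves model selection: dropping feature $j$ increases the squared error by $\theta_j^2/C^{-1}[j,j]$.

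**Cost model.** Algorithms handle the graph on a word RAM. They handle data values only through $+,-,\times,\div$ and zero tests, each at unit cost. Randomized algorithms succeed with probability at least $2/3$. An algorithm is *tame* if it uses rational constants and, on $B$-bit integer data, all its intermediate values have $\mathrm{poly}(s,B)$ bits. The *exponent* of a class of inputs is the infimum of all $c$ such that $O(s^c)$ operations suffice.

We write $\omega(a,b,c)$ for the exponent of multiplying an $s^a\times s^b$ matrix by an $s^b\times s^c$ matrix. It is symmetric in its arguments, equals the corresponding tensor rank exponent, and is the same over $\mathbb Q$, $\mathbb R$, and $\mathbb C$ (see [5, Ch. 15]). Throughout, $\bar\omega$ is any constant greater than $\omega=\omega(1,1,1)<2.38$.

**THEOREM 3.1.** *Let $0<\gamma\le1$ and $\gamma'=\min(\gamma,\frac12)$. The exponent of LS on cache-free factorizations with at most $s^\gamma$ features is exactly $\omega(\gamma',1-\gamma',\gamma')$. In particular, it is $\omega/2$ on all cache-free factorizations. The upper bound is deterministic. The lower bound holds for randomized algorithms on flat tables.*

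**THEOREM 3.2.** *Fix $h\ge1$ and let $\alpha=\frac h{h+1}$. With caching allowed, LS has tame algorithms with the following costs:*

*(a) $O(s^{1+\alpha}+s^{\alpha\bar\omega})$, deterministic, for d-trees of order at most $h$;*

*(b) $O(s^{2-\delta_h})$ for some $\delta_h>0$, randomized, for d-trees of order at most $h$;*

*(c) $O(sn)$, randomized, for all d-trees.*

Part (c) is the standard Krylov bound, included for comparison.

**THEOREM 3.3.** *Fix $h\ge1$ and $0<\delta\le\frac12$. Suppose that a tame, possibly randomized, algorithm solves LS on d-trees of order at most $h$ with $O(s^{2-\frac1{h+1}-\delta})$ operations. Then for every fixed $k$, a randomized word RAM can detect directed $k$-cycles in $m$-edge graphs in time $m^{2-\delta}\,\mathrm{polylog}\,m$.*

The *$k$-cycle hypothesis* [3], in its randomized form, says that no single $\delta>0$ admits such algorithms for all $k$. Several other fine-grained hypotheses were recently refuted (see [21]), so we state Theorem 3.3 as a reduction. Only the following consequence of Theorems 3.2 and 3.3 needs the hypothesis.

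**COROLLARY 3.4.** *Under the $k$-cycle hypothesis, the exponent of tame algorithms for order at most $h\ge1$ lies in $[2-\frac1{h+1},\,2)$. It equals $2-\frac1{h+1}$ if $h(\omega-2)\le1$. For unrestricted d-trees it equals 2.*

Our algorithms replace the cofactor matrix by a nested representation.

**DEFINITION 3.5.** A *nesting* of $C$ is a rooted tree whose leaves are the features. Its inner nodes are called *clusters*. For a node $c$, let $X_c$ be the set of features below it and let $C_c=C[X_c,X_c]$. Each node has a matrix $L_c$ with $w_c$ rows and with columns indexed by $X_c$. At a leaf $L_c=(1)$, and at the root $w_c=0$.

For a cluster $c$ with children $c_1,\dots,c_r$, put
$$\kappa_c=\sum_i w_{c_i},\qquad D=\bigoplus_i C_{c_i},\qquad Z=\bigoplus_i L_{c_i}.$$
We require $w_c\le\kappa_c$ and
$$C_c=D+Z^\top H_cZ,\qquad L_c=G_cZ, \tag{1}$$
where $H_c$ is a symmetric $\kappa_c\times\kappa_c$ matrix whose diagonal blocks, one per child, are zero.

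Only the small matrices $H_c$ and $G_c$ are stored.

**PROPOSITION 3.6.** *Given $b$, the diagonal of $C$, and the matrices $H_c,G_c$ of a nesting, LS can be solved with $O(n+\sum_c\kappa_c^{\bar\omega})$ operations.*

This is an elimination of the kind used for hierarchically semiseparable matrices [6]. It is proved in Appendix A. The main work is to show that factorizations have nestings with small $\kappa_c$ and to find these without forming $C$.

The other inputs to Proposition 3.6 are cheap. Replace unions by sums, and replace each $A$-value $v$ by the product of $1+z_Ax_v$ with its child unions, where $z_A=0$ for non-features. This gives a circuit of size $O(s)$ for
$$p(z)=\sum_{\text{tuples }x}\ \prod_{\text{features }A}(1+z_Ax_A). \tag{2}$$
The Hessian of $p$ at $0$ is the off-diagonal part of $C$. A gradient or a Hessian-vector product costs a constant times the circuit size [4]. Squaring the data gives the diagonal of $C$ as a gradient, and treating the label as a feature gives $b$ as a Hessian column. Hence $b$, the diagonal of $C$, and any product of $C$ with a vector each cost $O(s)$.

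## 4. LEARNING WITHOUT CACHING

### 4.1 From Factorizations to Intervals

Number the features in depth-first order, so that the features of each subtree form an interval.

**PROPOSITION 4.1.** *From a cache-free factorization we can compute, with $O(s)$ operations, an expression $C=\sum_r\pi_ry_ry_r^\top$ in which each vector $y_r$ is supported on an interval $I_r$ and $\sum_r|I_r|\le3s$. One of the intervals is $[n]$.*

*Proof.* For a node $g$, let $m_g$ be the number of tuples it represents. Let $\mu_g$ and $\Sigma_g$ be their feature mean and covariance, padded with zeros outside the subtree of $g$'s variable. Let $\pi_g$ be the number of tuples of the whole factorization that use $g$.

For a value $v$ with child unions $u_i$, independence gives $\Sigma_v=\sum_i\Sigma_{u_i}$. As there is no caching, $\pi_{u_i}=\pi_v$. For a union $u$ with values $v$, put $y_v=\mu_v-\mu_u$. Then
$$\pi_v=\pi_u\frac{m_v}{m_u},\qquad \Sigma_u=\sum_v\frac{m_v}{m_u}\left(\Sigma_v+y_vy_v^\top\right).$$
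Unfolding from the root, which has count $m$ and mean $\mu$, gives
$$C=m\mu\mu^\top+\sum_v\pi_vy_vy_v^\top .$$
Let $I_v$ consist of the features in the subtree of $v$'s variable. Omit each $v$ that is alone in its union, since then $y_v=0$.

Fix a feature $A$. The nodes of $A$ and of its ancestors form a tree. Its leaves are the $A$-values, and it branches only at unions. In any tree, the branching nodes have in total fewer than twice as many children as there are leaves. So the number of retained $v$ with $A\in I_v$ is less than twice the number of $A$-values. The total length is at most $2s+n\le3s$.

All $m_g$ and $\pi_g$ take two passes. We compute the means bottom-up as linked lists. A value concatenates the lists of its children, and a union with one value passes its list on. Any other union spends $O(1+|I_v|)$ operations per value $v$. □

**PROPOSITION 4.2.** *Fix $t\ge1$ and $\tau>\omega(1,t,1)$. If vectors $y_r$ are supported on intervals of $[f]$ with total length $\sigma$, then $\sum_r\pi_ry_ry_r^\top$ can be computed with $O(\sigma f^{\tau-t-1}+f^\tau)$ operations.*

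The proof batches intervals of similar length and position (Appendix A).

### 4.2 The Upper Bound of Theorem 3.1

Suppose $\gamma\le\frac12$. Apply Proposition 4.2 with $f=\lceil s^\gamma\rceil$ and $t=(1-\gamma)/\gamma$. As $\sigma=O(f^{t+1})$, we can compute and invert $C$ with $O(s^{\gamma\tau})$ operations. This suffices because $\gamma\,\omega(1,t,1)=\omega(\gamma,1-\gamma,\gamma)$.

For arbitrary $n$ we build a nesting. Let $a_j\ge1$ be the number of intervals containing $j$. Put $j_0=0$. Let $j_i$ be the least $j>j_{i-1}$ with $j-j_{i-1}\ge a_j$, or $n$ if there is none. Block $i$ consists of the $f_i=j_i-j_{i-1}$ features in $(j_{i-1},j_i]$.

Let $\sigma_i$ be the sum of $a_j$ over block $i$. Every position $j$ of the block except the last has $a_j>j-j_{i-1}$. Hence $\sigma_i\ge f_i^2/2$, and
$$\sum_if_i^2\le6s. \tag{3}$$

The children of cluster $i$ are cluster $i-1$, if it exists, and the features of block $i$. Except at the root, the rows of $L_i$ are the vectors $y_r$ with $j_i\in I_r$, restricted to $[j_i]$. Thus $w_i=a_{j_i}\le f_i$ and $\kappa_i\le f_{i-1}+f_i$, where $f_0=0$.

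An interval that meets both block $i$ and an earlier block contains $j_{i-1}$. So (1) holds with the following matrices:

- In $H_i$, the entry for row $r$ of $L_{i-1}$ and a new feature $j$ is $\pi_ry_r[j]$. The entry for distinct new features $j,j'$ is $C[j,j']$.
- Row $r$ of $G_i$ has a 1 at row $r$ of $L_{i-1}$ if that row exists, has $y_r[j]$ at each new feature $j$, and is zero elsewhere.

By Proposition 4.2 with $t=1$, these matrices cost $O(\sigma_if_i^{\bar\omega-2}+f_i^{\bar\omega}+\kappa_i^2)$. By (3), both the sum of these costs and $\sum_i\kappa_i^{\bar\omega}$ are $O(s^{\bar\omega/2})$. Proposition 3.6 finishes the proof. □

### 4.3 The Lower Bound of Theorem 3.1

A flat table with $m$ rows and $n$ features is a cache-free factorization of size $O(mn)$, with a row identifier as root variable. Choose an even $n=\Theta(s^{\gamma'})$ and $m=\Theta(s^{1-\gamma'})$ within the permitted bounds, with $m\ge2n$. Set the labels to zero. Suppose LS takes $T$ operations on such tables.

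Take a table $X_0$ whose entries are algebraically independent over the field generated by the algorithm's constants. Fix random choices for which the run on $X_0$ is correct. Its arithmetic steps form a straight-line program whose divisors are nonzero at $X_0$. The sum of the diagonal outputs is a rational function that agrees at $X_0$ with
$$g(X)=\operatorname{tr}\big((X^\top X)^{-1}\big).$$
By algebraic independence, it equals $g$.

Let $C_0=X_0^\top X_0$. Let $U$ have $m-n$ orthonormal columns orthogonal to those of $X_0$. For a symmetric $n\times n$ matrix $S$ and an $(m-n)\times n$ matrix $A$, substitute
$$X=X_0\left(I+\tfrac12C_0^{-1}S\right)+UA .$$
Then $X^\top X=C_0+S+\frac14SC_0^{-1}S+A^\top A$. By the Neumann series, the part of $g$ of degree two in $A$ and one in $S$ is
$$\operatorname{tr}\big(A^\top A\,\Phi(S)\big),\qquad \Phi(S)=C_0^{-1}SC_0^{-2}+C_0^{-2}SC_0^{-1}.$$
In an eigenbasis of $C_0$, the map $\Phi$ multiplies each entry by a positive number. It is therefore a linear bijection on symmetric matrices. Substituting
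$$A=(A_1\ \ A_2),\qquad S=\Phi^{-1}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$$
turns the trace into $2\operatorname{tr}(A_1BA_2^\top)$.

Run the program on power series truncated at bidegree $(2,1)$, storing the homogeneous parts separately. This computes the trace with $O(T)$ nonscalar multiplications, since linear substitutions need none. By the Baur–Strassen theorem [4], its gradient $2A_1B$ with respect to $A_2$ also needs only $O(T)$ nonscalar multiplications.

The rank of a bilinear map is at most twice its nonscalar complexity [5, Ch. 14]. So the product of an $(m-n)\times\frac n2$ matrix with an $\frac n2\times\frac n2$ matrix has rank $O(T)$. Hence $T\ge s^{\omega(\gamma',1-\gamma',\gamma')-o(1)}$. □

## 5. LEARNING WITH CACHING

With caching, a few values can be reached through many branching unions, so the counting in Proposition 4.1 fails. We work on the circuit (2) instead.

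### 5.1 Layers and Cuts

We arrange the gates in a tree of *layers*, each with at most two children. Consider a variable $A$ with children $B_1,\dots,B_d$, sorted by nonincreasing order. It contributes the following layers:

- A *leaf layer* has one gate $1+z_Ax_v$ per $A$-value.
- There are $d$ *product layers*, each with one gate per $A$-value. The first multiplies the leaf gate by the value's $B_1$-union. The next ones multiply in its unions for $B_2,\dots,B_d$.
- A *sum layer* has one gate per $A$-union.

There are $O(s)$ gates and wires. Let $w_\lambda$ be the number of gates in layer $\lambda$.

Declare some non-leaf layers, including the root, to be *cut*, each having a feature below it. The *block* of a cut layer $\lambda$ extends from $\lambda$ down to, but excluding, the next cut layers. Its inputs come in groups. Each cut layer directly below the block supplies its gates as one group. Each feature whose leaf layer is in the block supplies the group $\{z_A\}$. Let $\kappa_\lambda$ be the number of inputs, and let $s_\lambda$ be the size of the block including its inputs. Then $\sum_\lambda s_\lambda=O(s)$.

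**PROPOSITION 5.1.** *If $w_\lambda\le\kappa_\lambda$ for all cut layers, then they are the clusters of a nesting, with the root's width reset to 0. After $O(s)$ preprocessing, a product of $H_\lambda$, $G_\lambda$, or $G_\lambda^\top$ with a vector costs $O(s_\lambda)$.*

*Proof.* All derivatives are evaluated at the gate values for $z=0$. Let $L_\lambda$ be the Jacobian of the gates of $\lambda$ with respect to $(z_A)_{A\in X_\lambda}$. Let $G_\lambda$ be their Jacobian with respect to the block inputs. The chain rule gives $L_\lambda=G_\lambda Z$. At the root we discard both matrices.

Set $z_B=0$ for $B\notin X_\lambda$. Every gate in an ancestor layer of $\lambda$ becomes a linear form in the gates $g$ of $\lambda$. In particular $p=\sum_gc_g\,g$, where $c_g=\partial p/\partial g$. One reverse pass computes $c_g$ for all gates.

Let $\Psi$ be $\sum_gc_g\,g$ as a polynomial in the block inputs, and let $H_\lambda$ be its Hessian. The factors of a product gate lie in disjoint subtrees. So $\Psi$ is affine in each group, and $H_\lambda$ has zero diagonal blocks. If features $A$ and $B$ belong to different groups, no input depends on both $z_A$ and $z_B$. The chain rule then gives
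$$C[A,B]=\frac{\partial^2p}{\partial z_A\partial z_B}=(Z^\top H_\lambda Z)[A,B].$$
This proves (1). The cost bound follows by forward and reverse differentiation of the block [4]. □

### 5.2 Choosing the Cuts

The Strahler number of a leaf layer is 0. A layer with one child inherits its number. A layer whose children have numbers $a\ge a'$ has number $\max(a,a'+1)$. By induction on Definition 2.2, every layer has number at most $h$ if the d-tree has order at most $h$.

Below a layer of number at most $h$, at most $(d+1)^h$ leaves lie within distance $d$. This is clear for $h=0$ or $d=0$. Otherwise at most one child has number $h$, and $d^h+d^{h-1}\le(d+1)^h$. Consequently, for $h\ge1$, any $r$ distinct leaves below the layer, at distances $d_1\le\dots\le d_r$, satisfy
$$\sum_{i=1}^r(d_i+1)\ \ge\ \sum_{i=1}^ri^{1/h}\ \ge\ \tfrac12r^{1+1/h}. \tag{4}$$

Place a *token* on the leaf layer of each feature and move the tokens upward. A non-root layer $\lambda$ holding at least $2w_\lambda$ tokens is cut. It passes on any $w_\lambda$ of them and retires the rest. Other non-root layers pass on all their tokens. The root is cut and retires all of its tokens. By induction, a cut layer $\lambda$ receives exactly $\kappa_\lambda$ tokens.

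**PROPOSITION 5.2.** *These cuts satisfy $\sum_\lambda\kappa_\lambda^{1+1/h}=O(s)$.*

*Proof.* Every layer $\lambda$ passes on at most $2w_\lambda$ tokens, so there are $O(s)$ moves in total. A cut layer retires $r\ge\kappa_\lambda/2$ tokens, which come from distinct leaves at distance at least 1. By (4), they have made at least $r^{1+1/h}/4$ moves. Each token retires only once. □

**Proof of Theorem 3.2(a).** Since $1+1/h=1/\alpha$, Proposition 5.2 gives $\kappa_\lambda=O(s^\alpha)$ and $\sum_\lambda\kappa_\lambda^{\bar\omega}=O(s^{\alpha\bar\omega})$. Computing all $H_\lambda$ and $G_\lambda$ column by column costs $O(\sum_\lambda\kappa_\lambda s_\lambda)=O(s^{1+\alpha})$. Apply Proposition 3.6. □

If $\omega>2$, the term $s^{\alpha\bar\omega}$ exceeds $s^2$ for large $h$. For part (b) we therefore cut only narrow layers and treat large clusters by a block Krylov method. Appendix A proves parts (b) and (c) and verifies tameness.

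## 6. HARD JOINS OF EVERY ORDER

We now prove Theorem 3.3. Hidden constants may depend on $h$ and $k$, and $\alpha=h/(h+1)$.

### 6.1 From Cycles to Standard Errors

By color coding [2], we may assume a layered graph with layers $V_0,\dots,V_k$, where $V_k$ is a copy of $V_0$. We must decide whether some vertex reaches its own copy. Split $V_0$ into $O(m^{1-\alpha})$ batches of at most $m^\alpha$ vertices.

Fix a batch. For $i,j$ in it, let $J[i,j]$ count the paths from $i$ to the copy of $j$. It suffices to compute
$$\rho_i(J')=\sum_jJ'[i,j]^2\qquad\text{for }J'\in\{J,\ J+I\},$$
because $\rho_i(J+I)-\rho_i(J)=2J[i,i]+1$.

Let $d$ be twice the batch size, and define the $d\times d$ matrices
$$N=\begin{pmatrix}0&J'\\0&0\end{pmatrix},\qquad W_1=N+N^\top,\qquad W_2=N^\top N .$$
Both $W_1$ and $W_2$ count paths between the end layers of graphs with $O(k)$ layers and $O(m)$ edges. These graphs are obtained by reversing and concatenating copies of the graph for $J'$.

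Put $\Lambda=\ell^2$ and $W=\Lambda W_1+W_2$. Choose the integer $\ell=m^{O(k)}$ so large that every row sum $r_a$ of $W$ is at most $\Lambda^2/2$. The row sums can be computed in time $O(m)$. With $T=\Lambda I+N$ we have $T^\top T=\Lambda^2I+W$.

The training set has three groups of $d$ features and label zero. Its rows are:

1. $(0,\ell e_a,\ell e_{a'})$ for each path counted by $W_1[a,a']$, and $(0,e_a,e_{a'})$ for each path counted by $W_2[a,a']$;
2. $(0,ce_a,0)$ and $(0,0,ce_a)$ for each $a$, where $c$ runs through a list of $O(\log m)$ powers of two whose squares sum to $\Lambda^2-r_a$;
3. $\Lambda(e_a,-e_a,-e_a)$ for each $a$.

For $u=(u_1,u_2,u_3)$, put $\sigma=u_2+u_3$, $\nu=u_2-u_3$, and $\tau=u_1-\sigma$. Then
$$\begin{aligned}
u^\top Cu&=\Lambda^2\big(\|u_2\|^2+\|u_3\|^2\big)+2u_2^\top Wu_3+\Lambda^2\|\tau\|^2\\
&=\tfrac12\sigma^\top T^\top T\sigma+\tfrac12\nu^\top(\Lambda^2I-W)\nu+\Lambda^2\|\tau\|^2 .
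\end{aligned}$$
Since $\|W\|\le\Lambda^2/2$, the matrix $C$ is positive definite, with condition number $O(1)$.

The form is block diagonal in $(\sigma,\nu,\tau)$, and $u_1=\sigma+\tau$. So the first diagonal block of $C^{-1}$ is $2(T^\top T)^{-1}+\Lambda^{-2}I$. As $N^2=0$, we have $T^{-1}=\Lambda^{-1}I-\Lambda^{-2}N$. For $i\le d/2$ this gives
$$C^{-1}[i,i]=3\Lambda^{-2}+2\Lambda^{-4}\rho_i(J'). \tag{5}$$

### 6.2 A Factorization of Order $h$

Take the disjoint union of the graphs for $W_1$ and $W_2$ and of one path for each row of type 2 or 3. Append matching layers so that all parts have the same length and every last vertex has in-degree one. Delete the vertices that lie on no end-to-end path.

The end-to-end paths now correspond to the rows. The first vertex of a path determines the first $2d$ features, and its last vertex determines the other $d$. Each of these partial feature vectors has at most two nonzero entries. There are $O(d\log m)$ end vertices.

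The d-tree contains a chain with one variable per graph layer. The root union lists the first vertices. Every vertex before the last layer has one cached union that lists its out-neighbors. This part has size $O(m+d\log m)$.

Let $q=\lceil(2d)^{1/h}\rceil\ge2$. Make each end of the chain the root of a complete $q$-ary tree of depth $h$, and place the corresponding features at its leaves. Each non-root variable $A$ of these trees has one union, holding one value, for each distinct restriction of an end vertex's vector to the features in the subtree of $A$. A value, including that of an end vertex, points to the restrictions for the children of its variable. A feature leaf stores its entry. Finally, attach the label as a leaf under the root.

Each depth has $O(d\log m)$ nonzero restrictions, with at most $q$ pointers each. The zero restrictions have $O(q^h)=O(d)$ nodes and pointers in total. The size is therefore
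$$O\big(m+d^{1+1/h}\log m\big)=O(m\log m).$$
All chain variables below the root have order $h$. The other children of the root have order at most $h-1$. So the d-tree has order $h$. The factorization represents an acyclic join with one binary relation per edge of the d-tree.

### 6.3 Running on a Word RAM

Run the assumed algorithm modulo a random prime with $O(\log m)$ bits, chosen larger than $\Lambda$ and all $2J[i,i]+1$. By tameness, only $\mathrm{poly}(m)$ primes divide a numerator or denominator of a nonzero intermediate value. With a large enough constant in its length, the random prime avoids them with high probability. The modular run then follows the same branches as the exact one.

Equation (5), used for $J$ and $J+I$, now reveals every $J[i,i]$. We repeat $O(\log m)$ times and take the majority answer. All batches together take time $m^{1-\alpha}\cdot m^{1+\alpha-\delta}\,\mathrm{polylog}\,m$, as claimed. □

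## 7. RELATED WORK

**Learning over joins.** The cofactor approach of [19] was extended to categorical features and functional dependencies in [1]. Rendle [18] runs coordinate descent directly on relational data.

FiGaRo [15] computes the $n\times n$ triangular QR factor of an acyclic join. Its heads and tails are an orthogonal counterpart of the means and deviations in Proposition 4.1. What we add there is the bound on total interval length, with a constant independent of the query, and its use to avoid $n\times n$ matrices.

Jayaram et al. [11] give approximate regression algorithms for two-table joins, running in input-sparsity time plus a polynomial in $n$, and ridge regression algorithms for general joins. Our lower bounds concern exact outputs and do not constrain such methods. We also make no claim about rounding errors, which are studied in [7].

**Structured linear algebra.** Nestings are a form of hierarchically semiseparable representation [6], and the downward pass in our solver is selected inversion [9]. That literature usually starts from an assumed bound on the ranks. Inequality (3) and Proposition 5.2 derive rank bounds from the size and shape of the factorization.

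The exponents $3/2$ and $\omega/2$ are familiar from nested dissection on planar graphs [12]. The graph of a cached factorization, however, can contain large expanders. Our Krylov routine uses random diagonal scaling as in [20] and combines blocking with fast matrix multiplication in the spirit of [8].

**Lower bounds.** Section 4.3 adapts the classical method of Baur and Strassen [4, 5] to tall tables. Musco et al. [14] reduce triangle detection to accurate spectral sums, including the trace of the inverse. Section 6 follows the same general idea. Its purpose is to meet the size and order constraints that make the bound match Theorem 3.2(a).

## 8. CONCLUSIONS AND FUTURE WORK

For exact least squares with standard errors, the compression obtained without caching carries over in full: the problem has the same exponent as on a flat table of the compressed size. Under the $k$-cycle hypothesis, this fails for tame algorithms once caching is allowed. The exponent rises from $\omega/2$ to $3/2$ already at order 1, and it tends to 2 as the order grows.

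We leave open the exact exponent when $h(\omega-2)>1$, singular cofactor matrices, and lower bounds for the parameters alone in this cost model.

## APPENDIX

### A. PROOFS

**Proof of Proposition 3.6.** Every $C_c$ is positive definite. Define
$$V_c=C_c^{-1}L_c^\top,\qquad P_c=L_cV_c,\qquad \beta_c=V_c^\top b[X_c].$$
At a leaf these are known scalars. At a cluster we compute $P_c$ and $\beta_c$, but not $V_c$.

Fix a cluster $c$ and write $H=H_c$ and $G=G_c$. Let $V=\bigoplus_iV_{c_i}=D^{-1}Z^\top$ and $P=\bigoplus_iP_{c_i}=ZV$, and let $\beta$ stack the vectors $\beta_{c_i}$. By (1), $\det(I+HP)=\det C_c/\det D\ne0$. Put
$$R=(I+HP)^{-1},\qquad F=RG^\top .$$
From $C_cV=Z^\top(I+HP)$ we get $C_c^{-1}Z^\top=VR$. Therefore
$$V_c=VF,\qquad C_c^{-1}=D^{-1}-VRHV^\top. \tag{6}$$
An upward pass computes $P_c=GPF$ and $\beta_c=F^\top\beta$.

A downward pass computes a $w_c\times w_c$ matrix $S_c$ and a vector $\xi_c$ such that
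$$C^{-1}[X_c,X_c]=C_c^{-1}+V_cS_cV_c^\top,\qquad \theta[X_c]=C_c^{-1}b[X_c]+V_c\xi_c .$$
At the root both are empty. By (6), we may take $S_{c_i}$ to be the $i$-th diagonal block of $FS_cF^\top-RH$, and $\xi_{c_i}$ to be the $i$-th block of $F\xi_c-RH\beta$. At the leaves, the two identities give the output.

Each cluster needs $O(1)$ products and inversions of dimension at most $\kappa_c$. An inversion costs $O(\kappa_c^{\bar\omega})$, using $M^{-1}=(M^\top M)^{-1}M^\top$ and recursive block elimination on the positive definite matrix $M^\top M$. □

**Proof of Proposition 4.2.** Let $\ell<2f$ be a power of two. An interval with length in $(\ell/2,\ell]$ lies in one of the $\lceil f/\ell\rceil$ windows $(j\ell,(j+2)\ell]$. Assign it to one such window. Process the vectors of each window in batches of $\lceil\ell^t\rceil$. A batch is one matrix product and costs $O(\ell^\tau)$.

A full batch has total length at least $\ell^{t+1}/2$, so all full batches cost $O(\sigma f^{\tau-t-1})$. Each window has at most one incomplete batch. These cost $\sum_\ell\lceil f/\ell\rceil\,O(\ell^\tau)=O(f^\tau)$. □

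The remaining proofs use the following form of the block Lanczos method.

**LEMMA A.1.** *Let $M$ be positive definite of dimension $\kappa=rq=O(s)$. With probability $1-O(s^{-3})$, we can compute $\kappa\times q$ matrices $Y_j$ and invertible $q\times q$ matrices $N_j$ with*
$$M^{-1}=\sum_{j=1}^rY_jN_j^{-1}Y_j^\top .$$
*Each of the $r$ steps uses one product of $M$ with a $\kappa\times q$ matrix, $O(1)$ products with dimensions $\kappa,q,q$, one $q\times q$ inversion, and $O(\kappa q)$ further operations.*

*Proof.* Draw the diagonal entries of a diagonal matrix $\Omega$, and all entries of $Y_1$, uniformly from $[s^5]$. Put $\tilde M=\Omega M\Omega$. The determinant of $(Y_1,\tilde MY_1,\dots,\tilde M^{r-1}Y_1)$ is a polynomial of degree at most $\kappa^2$ in these entries.

To see that it is nonzero, take $\Omega=\operatorname{diag}(\varepsilon,\dots,\varepsilon^\kappa)$ with $\varepsilon\to0$. The sum of the principal $j\times j$ minors of $\tilde M$ is $\Theta(\varepsilon^{j(j+1)})$. As all eigenvalues are positive, so is the product of the $j$ largest. Hence the $j$-th largest is $\Theta(\varepsilon^{2j})$, and for small $\varepsilon$ they are distinct. Then $\tilde M$ has a cyclic vector $v$, and $Y_1=(v,\tilde M^rv,\dots,\tilde M^{(q-1)r}v)$ makes the determinant nonzero. By the Schwartz–Zippel lemma, the random choice does so with the stated probability.

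Put $N_j=Y_j^\top\tilde MY_j$ and
$$Y_{j+1}=\tilde MY_j-\sum_{i=\max(1,j-1)}^{j}Y_iN_i^{-1}(\tilde MY_i)^\top(\tilde MY_j).$$
This is block Gram–Schmidt orthogonalization of the Krylov matrix in the $\tilde M$-inner product. The terms for $i<j-1$ vanish because $\tilde MY_i$ lies in the span of $Y_1,\dots,Y_{i+1}$. Hence all $N_j$ are invertible and $\tilde M^{-1}=\sum_jY_jN_j^{-1}Y_j^\top$. Return $\Omega Y_j$ in place of $Y_j$. □

**Proof of Theorem 3.2(c).** Apply Lemma A.1 with $M=C$ and $q=1$. The $n$ products with $C$ cost $O(sn)$. Both outputs follow from the sum with $O(n^2)$ further operations. □

**Proof of Theorem 3.2(b).** Lotti and Romani [13] show that $\omega(1,t,1)-t\to1$ as $t\to\infty$. So for each $\eta>0$ there is an integer $t(\eta)\ge2$ such that a product with dimensions $a,a,B$, in any order, costs $O(Ba^{1+\eta})$ whenever $B\ge a^{t(\eta)}$. Set
$$\eta=\frac1{2h+2},\quad t=t(\eta),\quad t'=t(\eta/t),\quad K=\big\lceil s^{1/(3tt')}\big\rceil,\quad q=K^t .$$
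Move tokens as in Section 5.2, but cut a non-root layer $\lambda$ only if, in addition, $w_\lambda\le K$. Each cut retires at least half of its tokens, so $\sum_\lambda\kappa_\lambda\le2n$.

*Every cluster has $\kappa_\lambda=O(sK^{-2\eta})$.* For a layer $\mu$ below $\lambda$, let $f_\mu$ count the tokens that reach $\lambda$ through $\mu$. Whether or not $\mu$ is cut, $w_\mu\ge\min(f_\mu/2,K)$.

Consider the maximal subtrees strictly below $\lambda$ whose roots $\mu$ have $f_\mu\le K$. They partition the $\kappa_\lambda$ tokens. Those rooted at children of $\lambda$ hold at most $2K$ tokens.

Any other such subtree, holding $f$ tokens, contains at least $f^{1+1/h}/4$ gates by (4). Its parent layer has at least $K/2$ gates and is the parent of at most two of these subtrees. So we can charge it, without overlap,
$$\tfrac14\big(K+f^{1+1/h}\big)\ \ge\ \tfrac14fK^{1/(h+1)}=\tfrac14fK^{2\eta}$$
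gates. The inequality follows by comparing $f$ with $K^{h/(h+1)}$. Thus $\kappa_\lambda\le2K+O(sK^{-2\eta})=O(sK^{-2\eta})$.

*Small clusters.* Treat clusters with $\kappa_\lambda<q^{t'}=O(s^{1/3})$ as in part (a). Even with cubic inversion, they cost $O(s^{5/3})$ in total.

*Large clusters.* Let $\kappa=\kappa_\lambda\ge q^{t'}$, and use the notation from the proof of Proposition 3.6. All child blocks have dimension at most $K$, and $G$ has at most $K$ rows. Computing $G$ costs $O(Ks_\lambda)$. It suffices to obtain $RG^\top$, $RH\beta$, and the diagonal blocks of $RH$. The rest of both passes then costs $O(\kappa K^2)$.

Each block of $P$ is positive semidefinite. With $O(\kappa K^2)$ operations, factor $P=U\Gamma U^\top$, where $\Gamma$ is positive diagonal and $U$ is block diagonal with full column rank. Put $M=\Gamma^{-1}+U^\top HU$.

The matrices $Z$, $P$, and $U$ have the same range. So $Z=UZ'$ for some $Z'$ with $Z'D^{-1}Z'^\top=\Gamma$. The matrix $V'=D^{-1}Z'^\top$ has full column rank and satisfies $V'^\top C_\lambda V'=\Gamma M\Gamma$. Hence $M$ is positive definite. The Woodbury identity gives
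$$R=I-HUM^{-1}U^\top .$$

Pad $M$ with an identity block, and $U$ with zero columns, to dimension $q\lceil\kappa/q\rceil$. Apply Lemma A.1. We accumulate its sum term by term to apply $R$ to the at most $K+1\le q$ columns of $G^\top$ and $H\beta$. Since $H$ has zero diagonal blocks, the diagonal blocks of $RH$ are those of
$$-\sum_j\big(HUY_jN_j^{-1}\big)\big(HUY_j\big)^\top .$$

Each of the $O(\kappa/q)$ steps has the following costs:

- Products of $H$ with $q$ columns cost $O(qs_\lambda)$, by Proposition 5.1.
- Products with $U$ or $U^\top$, and the diagonal blocks above, cost $\sum_iO(q\,w_{c_i}^{1+\eta})=O(q\kappa K^\eta)$, because $q\ge w_{c_i}^t$.
- Products with dimensions $O(\kappa),q,q$ cost $O(\kappa q^{1+\eta/t})=O(q\kappa K^\eta)$, because $\kappa\ge q^{t'}$.
- The inversion costs $O(q^3)=O(q\kappa)$.

As $K^2\le\kappa\le s_\lambda$, the cluster costs $O(\kappa s_\lambda K^\eta)=O(s\,s_\lambda K^{-\eta})$. All large clusters together cost $O(s^2K^{-\eta})$, and the total failure probability is $O(s^{-2})$. We may take $\delta_h=\eta/(3tt')$. □

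**Tameness in Theorem 3.2.** A factorization represents at most $2^s$ tuples. So on integer data, $C$, $b$, $L_c$, $H_c$, and $G_c$ have entries of polynomial bit length. The quantities $P_c$, $\beta_c$, $R$, and $F$ are given by a constant number of products and inverses of these matrices and their submatrices. Unfolding the downward pass writes $S_c$ and $\xi_c$ as sums of $O(s)$ products of $O(s)$ such matrices.

Elimination and Gram–Schmidt orthogonalization produce ratios of minors, and the Krylov matrices have polynomial bit length. Fast matrix multiplication with rational constants increases bit length only polynomially. All three algorithms are therefore tame. □
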